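# When Can Proximal Gradient Descent for ℓ⁰ Regularization Be Accelerated? Tight Query Bounds under Support Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

On every convex composite problem, $\mathcal O(\sqrt m)$ accelerated steps recover any fixed fraction of the objective decrease made by $m$ steps of Proximal Gradient Descent (PGD). We show that this fails for $\ell^0$ regularization, even when the support shrinks and accelerated methods have Nesterov's rate relative to their own limits. Let the step size be a fixed multiple $\eta\le1$ of $1/L$. We construct smooth convex losses with bounded gradient, in dimension $\mathcal O(\log m)$, on which PGD changes its support only twice and, if $\eta\ge1/2$, converges to a global minimizer. Every randomized algorithm needs $\Omega(m)$ queries to recover a fixed fraction of its decrease, even if each query solves a convex program exactly. For least squares we give an algorithm that does accelerate PGD, with a matching lower bound for deterministic algorithms. The complexity is $\Theta(\min\{m,\sqrt{Tm\Lambda}\})$ gradient queries, where $T\ge2$ bounds the number of support changes and $\Lambda\ge8\ln m$ measures the precision needed to decide the thresholding steps.

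## 1 INTRODUCTION

Sparse learning often leads to the problem

$$\min_{\mathbf x\in\mathbb R^n}F(\mathbf x)=g(\mathbf x)+\lambda\|\mathbf x\|_0. \tag{1}$$

Yang and Yu (2019) study it under two conditions:

(a) $g$ is convex and $\|\nabla g(\mathbf x)\|_\infty\le G$ for all $\mathbf x$;

(b) $\nabla g$ is $L$-Lipschitz.

For step size $s\le\min\{2\lambda/G^2,1/L\}$, they show that the support of the PGD iterates can only shrink. Once it settles, the problem behaves like a convex one. This yields the rate $\mathcal O(1/m)$ for PGD. It yields $\mathcal O(1/m^2)$ for their nonmonotone and monotone accelerated methods with support projection, NAPGD-SP and MAPGD-SP.

Each rate compares a method with its own limit, and the limits may differ. The natural strengthening would say that an accelerated method does as well as PGD in fewer steps. We determine how far such a strengthening is possible.

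Let $\mathbf x^{(k)}$ be the PGD iterates and $\Delta_m=F(\mathbf x^{(0)})-F(\mathbf x^{(m)})$. A point $\hat{\mathbf x}$ **attains the fraction $\rho$** if

$$F(\mathbf x^{(0)})-F(\hat{\mathbf x})\ge\rho\Delta_m. \tag{2}$$

Only the objective value matters. The point may have any support and may lie far from every PGD iterate. With a convex penalty, $\mathcal O(\sqrt m)$ gradients suffice for each fixed $\rho<1$ (Proposition 1).

### 1.1 Main Results

Fix $\rho\in(0,1)$ and $sL\in(0,1]$, and let $m$ be large.

- **Conditions (a) and (b) allow no acceleration.** Attaining the fraction $\rho$ with constant probability requires $\Omega(m)$ queries in the worst case, so PGD is optimal up to a constant factor (Theorem 1). A query may be a gradient, an exact refit on a chosen support, or the exact solution of a convex relaxation.

- **The loss from momentum can be permanent.** On most of the same instances, NAPGD-SP and MAPGD-SP never attain more than a fraction $\mathcal O(1/m)$, however long they run (Theorem 2). PGD converges to a global minimizer on all of these instances if $s\ge1/(2L)$.

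- **Least squares allows a limited acceleration.** Suppose the support shrinks and changes at most $T\ge2$ times. Suppose also that each thresholding decision has margin at least $e^{-\Lambda}$ relative to the radius of the trajectory, with $\Lambda\ge8\ln m$. Then the deterministic complexity is $\Theta(\min\{m,\sqrt{Tm\Lambda}\})$ (Theorems 3 and 4).

Lu (2014) bounds the number of support changes and the iteration complexity of hard thresholding. Li and Lin (2015) and Zhang and Zhang (2017) analyze accelerated variants through the critical points that those variants reach. Carmon et al. (2021) prove lower bounds for approximate stationarity of smooth functions. Basu et al. (2023) prove lower bounds for global mixed-integer convex optimization. These lower bounds do not compare an algorithm with PGD on the same instance. For that comparison, a good support must be hidden from all fast algorithms and still be found by PGD. We know of no earlier lower bound for (2).

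### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf P_{\mathbf S}$ for the projection onto the coordinates in $\mathbf S$. The numbers $L,\lambda>0$ and $0<s\le1/L$ are arbitrary, and

$$\eta=sL,\qquad\theta=\sqrt{2\lambda s},\qquad G=\theta/s.$$

Thus $s\le\min\{2\lambda/G^2,1/L\}$. Implied constants, and the meaning of "large $m$", depend only on $\eta$ and $\rho$.

## 2 ALGORITHMS

### 2.1 Proximal Gradient Descent

Let $\mathrm{HT}_\theta$ set to zero all entries of magnitude at most $\theta$. PGD is the iteration

$$\mathbf v^{(k)}=\mathbf x^{(k)}-s\nabla g(\mathbf x^{(k)}),\qquad\mathbf x^{(k+1)}=\mathrm{HT}_\theta(\mathbf v^{(k)}).$$

Each step decreases $F$ by at least $(\frac1{2s}-\frac L2)\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|^2$. If $\|\nabla g(\mathbf x^{(k)})\|_\infty\le G$, zero entries stay zero (Yang and Yu, 2019, Lemma 1).

**Definition 1.** (Regular instances) *An instance, together with numbers $R\ge\gamma>0$, is $(T,\Lambda)$-regular if $\ln(R/\gamma)\le\Lambda$ and the first $m$ steps of PGD satisfy the following:*

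1. *$\|\nabla g(\mathbf x^{(k)})\|_\infty\le G$ for $k<m$, and the support changes at most $T$ times;*
2. *$\|\mathbf x^{(k)}-\mathbf x^{(0)}\|\le R$ for $k\le m$;*
3. *$\big||\mathbf v^{(k)}_j|-\theta\big|\ge\gamma$ for all $j$ and all $k<m$.*

A nonconstant squared loss cannot satisfy (a) globally. For such losses we bound the gradient along the iterates, as Yang and Yu do.

### 2.2 Competing Algorithms

An algorithm knows $m,L,\lambda,s,\mathbf x^{(0)},R,\gamma$ and has unlimited computation. It learns about $g$ through one of two kinds of query.

- A **gradient query** at $\mathbf x$ returns $g(\mathbf x)$ and $\nabla g(\mathbf x)$.
- A **convex query** submits a closed proper convex function $\phi$ that is bounded below. It returns a minimizer $\mathbf x$ of $g+\phi$, with $g(\mathbf x)$ and $\nabla g(\mathbf x)$. The oracle breaks ties. Minimizers exist on all our instances.

Taking $\phi$ to be the indicator of a point gives a gradient query. Other choices give minimization over a support, weighted $\ell^1$ problems, and proximal steps of any length.

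The following standard consequence of acceleration is our point of comparison.

**Proposition 1.** (Convex penalties) *Replace $\lambda\|\cdot\|_0$ by a closed convex penalty that is finite at $\mathbf x^{(0)}$. Then $q$ steps of FISTA attain the fraction $1-4m/(q+1)^2$.*

*Proof.* Each PGD step now decreases $F$ by at least $\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|^2/(2s)$. Hence $\|\mathbf x^{(m)}-\mathbf x^{(0)}\|^2\le2sm\Delta_m$. FISTA satisfies $F(\hat{\mathbf x})-F(\mathbf x)\le2\|\mathbf x-\mathbf x^{(0)}\|^2/(s(q+1)^2)$ for every $\mathbf x$ (Tseng, 2008; Beck and Teboulle, 2009b). Take $\mathbf x=\mathbf x^{(m)}$. □

### 2.3 An Accelerated Method for Least Squares

Let $g(\mathbf x)=\|\mathbf y-\mathbf D\mathbf x\|^2$. For every integer $j\ge0$ and $\varepsilon\in(0,1)$ there is a polynomial $p_j$ with

$$\sup_{|t|\le1}|p_j(t)-t^j|\le\varepsilon,\qquad\deg p_j\le\min\big\{j,\lceil\sqrt{2j\ln(2/\varepsilon)}\rceil\big\} \tag{3}$$

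(Sachdeva and Vishnoi, 2014). We take $p_0=1$.

**Algorithm 1** PGD with Polynomial Approximation between Support Changes

**Input:** $\tilde{\mathbf x}^{(0)}=\mathbf x^{(0)}$, $k=0$, $\varepsilon=\rho\gamma/(3mR)$.

1. Set $\mathbf S=\operatorname{supp}(\tilde{\mathbf x}^{(k)})$, $\mathbf b=-s\mathbf P_{\mathbf S}\nabla g(\tilde{\mathbf x}^{(k)})$ and $\mathbf A=\mathbf P_{\mathbf S}(\mathbf I-s\nabla^2g)\mathbf P_{\mathbf S}$.
2. For $i=1,2,\dots$, set $\tilde{\mathbf x}^{(k+i)}=\mathrm{HT}_\theta\big(\tilde{\mathbf x}^{(k)}+\sum_{j<i}p_j(\mathbf A)\mathbf b\big)$. Stop when the support changes or $k+i=m$.
3. Replace $k$ by $k+i$. If $k<m$, return to step 1.

**Output:** the result $\hat{\mathbf x}$ of one PGD step from $\tilde{\mathbf x}^{(m)}$.

The vectors $\mathbf A^j\mathbf b$ are computed when first needed and then stored. Each costs one gradient query, because $\nabla g$ is affine.

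## 3 ANALYSIS OF GENERAL CONVEX LOSSES

**Theorem 1.** (PGD cannot be accelerated) *For large $m$ there are $n=\mathcal O(\log m)$, a point $\mathbf x^{(0)}\in\mathbb R^n$ and a finite family $\mathcal G$ of functions satisfying (a) and (b), with the following properties.*

*(i) Every instance is $(2,8\ln m)$-regular, with the same $R$ and $\gamma$. PGD changes its support exactly twice, both times within $m$ steps. It converges to a point $\mathbf x^*$ with $F(\mathbf x^*)=\lambda(n+1)/2$. If $s\ge1/(2L)$, then $\mathbf x^*$ is a global minimizer.*

*(ii) For $g$ uniform in $\mathcal G$, any randomized algorithm making at most $q$ convex queries attains the fraction $\rho$ with probability at most*

$$\frac{300(q+1)}{\eta m}.$$

So the obstacle remains even when the convex problem on any one support can be solved at unit cost. For the methods of Yang and Yu, additional iterations do not remove it either.

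**Theorem 2.** (Permanent loss of the accelerated methods) *For all but a fraction $\mathcal O(m^{-1/2})$ of $\mathcal G$, NAPGD-SP and MAPGD-SP, run from $\mathbf x^{(0)}$ with step size $s$, keep full support forever. They converge to a point of value $\lambda n$. None of their iterates attains more than a fraction $\mathcal O(1/m)$.*

**Remark 1.** This is consistent with Theorems 3 and 4 of Yang and Yu (2019). It shows that the limit point in those theorems cannot be replaced by the limit of PGD, with any constant or any starting index $k_0$.

## 4 ANALYSIS OF LEAST SQUARES

**Theorem 3.** (Upper bound) *On a $(T,\Lambda)$-regular least squares instance satisfying (b), Algorithm 1 attains the fraction $1-\rho$. Its number of gradient queries is at most*

$$1+\min\Big\{m,\ 2(T+1)+\sqrt{2(T+1)\,m\,\big(\Lambda+\ln(6m/\rho)\big)}\Big\}.$$

**Theorem 4.** (Matching lower bound) *There is $c=c(\eta,\rho)>0$ such that the following holds for large $m$, all integers $T\ge2$ and all $\Lambda\ge8\ln m$. For every deterministic algorithm making at most*

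$$c\min\{m,\sqrt{Tm\Lambda}\}$$

*gradient queries, there is a $(T,\Lambda)$-regular least squares instance on which it does not attain the fraction $\rho$. The instance satisfies (b), has dimension at most $8m^5$, and has a design matrix of full column rank.*

At $T=2$ and $\Lambda=8\ln m$, least squares therefore costs $\Theta(\sqrt{m\log m})$ deterministic queries, while general losses cost $\Theta(m)$. Least squares also costs $\Theta(m)$ once $T\Lambda\ge m$.

## 5 ROADMAP OF PROOFS

In Theorem 1, one coordinate acts as a clock that PGD moves through $\Theta(m)$ short windows. In one secret window, the loss pushes a secret set of coordinates just below the threshold. Their removal pulls many larger coordinates to zero. A query can inspect only one window. The support cannot be found directly either, because it corresponds to a hidden vertex of a convex set.

Hidden vertices are familiar from oracle lower bounds in convex geometry (Brieden et al., 2001). Smoothing a hard instance by infimal convolution follows Guzmán and Nemirovski (2015).

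Theorem 4 starts from the quadratic chain and resisting oracle of Nemirovski and Yudin (1983) and Nesterov (2004). In $\ell$ steps, gradient descent carries a signal of size $e^{-\mathcal O(K^2/\ell)}$, up to a polynomial factor, across $K$ links. We use hard thresholding to restore the signal to constant size after every $K$ links. Taking $\ell\approx m/T$ and $K\approx\sqrt{\ell\Lambda}$ lets PGD traverse about $\sqrt{Tm\Lambda}$ links. The algorithm learns one link per query, and most of the decrease is available only at the last one.

## 6 DISCUSSION ABOUT THE SCOPE OF THE RESULTS

The lower bounds are worst-case statements, and the instances depend on $m$. Some of their coordinates start close to the threshold, although Theorem 1 needs only an inverse polynomial margin. The bounds are tight for fixed $\eta$ and $\rho$; we do not determine the dependence on these two parameters. Theorem 4 covers deterministic algorithms with gradient queries. We do not settle the randomized complexity for least squares.

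## 7 APPENDIX

Replacing $g(\mathbf x)$ by $L\tau^2g(\mathbf x/\tau)$ turns an instance with smoothness $1$, step size $\eta$ and threshold $\theta$ into one with smoothness $L$, step size $s$ and threshold $\tau\theta$. Iterates scale by $\tau$ and objective values by $L\tau^2$. In the lower bounds we may therefore choose $\theta$ freely and assume

$$L=1,\qquad s=\eta,\qquad\lambda=\theta^2/(2\eta),\qquad G=\theta/\eta.$$

### 7.1 Proof of Theorem 1

**Construction.** Set

$$N=\lfloor\eta m/128\rfloor,\quad\mu=\frac1{16N},\quad P=\lceil8/\rho\rceil,\quad b=\lceil2P\ln m\rceil,\quad r=Pb,$$

$$M=\frac4\eta,\quad Z=\frac3\eta+\frac1{\sqrt{\eta\mu}},\quad\mathbf d=(1,M,\dots,M)\in\mathbb R^{P+1},\quad\nu=\frac{2\mu^3}{r\|\mathbf d\|^2}.$$

The threshold $\theta\in[1-\eta\nu,\,1-\eta\nu/2]$ is fixed later. For large $m$ we have $\theta\ge3/4$ and $\lambda\ge1/4$.

Let $n=1+2r(P+1)$. Define an affine map from $\mathbb R\times\mathbb R^r$ to $\mathbb R^n$ by

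$$E(a,\mathbf z)=\Big(Z+a,\ \big((1-\mathbf z_i)\mathbf d,\ (1+\mathbf z_i)\mathbf d\big)_{i=1}^r\Big),$$

and put $\mathbf x^{(0)}=E(1,\mathbf 0)$.

Take $N$ disjoint open intervals of length $8\mu$ in $(1/2,1)$, called windows. The family $\mathcal G$ is indexed by a window center $c$ and a vector $\boldsymbol\xi\in\{\pm1\}^r$. Put

$$\mathcal K_0=\{\mathbf z\in[-1,1]^r:\|\mathbf z\|_1\le b\},\qquad\mathcal K=\operatorname{conv}(\mathcal K_0\cup\{\boldsymbol\xi\}),$$

$$f(a,\mathbf z)=\frac{\mu a^2}2+\max\Big\{0,\ 4\mu^3\Big(1-\frac{\langle\boldsymbol\xi,\mathbf z\rangle}r\Big)-\frac\mu2(a-c)^2\Big\}.$$

The function $f$ is the maximum of $\mu a^2/2$ and an affine function, so it is convex. For $\mathbf z\in[-1,1]^r$, it equals $\mu a^2/2$ whenever $a$ is outside the window of $c$.

Let $H(\mathbf x)$ be the sum over coordinates of the Huber function, which is $t^2/2$ for $|t|\le G$ and $G|t|-G^2/2$ otherwise. Define

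$$g(\mathbf x)=\min_{a\in\mathbb R,\ \mathbf z\in\mathcal K}\ f(a,\mathbf z)+H(\mathbf x-E(a,\mathbf z)). \tag{4}$$

Define $g_0$ in the same way, with $\mu a^2/2$ and $\mathcal K_0$ in place of $f$ and $\mathcal K$. It does not depend on $(c,\boldsymbol\xi)$.

Both functions are convex, nonnegative and coercive. If $(a,\mathbf z)$ solves (4) at $\mathbf x$, then $f(a,\mathbf z)+H(\cdot-E(a,\mathbf z))$ is a 1-smooth upper bound on $g$ that touches it at $\mathbf x$. Hence $g$ is 1-smooth and

$$\nabla g(\mathbf x)=\nabla H(\mathbf x-E(a,\mathbf z)). \tag{5}$$

This gives (a) and (b). The same argument applies to $g_0$.

**Lemma 1.** (A fixed point rarely reveals the instance) *For each fixed $\mathbf x$, with probability at least $1-2/N$ over $(c,\boldsymbol\xi)$, the functions $g$ and $g_0$ have the same value and gradient at $\mathbf x$.*

*Proof.* Let $(a,\mathbf z)$ minimize $\Psi(a,\mathbf z)=\mu a^2/2+H(\mathbf x-E(a,\mathbf z))$ over $\mathbb R\times\mathcal K_0$, and let $\boldsymbol\zeta=-\nabla_{\mathbf z}\Psi(a,\mathbf z)$. By optimality, $\langle\boldsymbol\zeta,\mathbf z\rangle=\max_{\mathcal K_0}\langle\boldsymbol\zeta,\cdot\rangle$. This maximum is the sum of the $b$ largest numbers $|\boldsymbol\zeta_i|$. Suppose that

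$$\langle\boldsymbol\zeta,\boldsymbol\xi\rangle\le\langle\boldsymbol\zeta,\mathbf z\rangle\qquad\text{and}\qquad|a-c|\ge4\mu. \tag{6}$$

By the first condition, $(a,\mathbf z)$ also minimizes $\Psi$ over $\mathbb R\times\mathcal K$. The objective in (4) is at least $\Psi$, and by the second condition they agree at $(a,\mathbf z)$. So $(a,\mathbf z)$ solves (4). The values agree, and so do the gradients by (5).

The second condition fails with probability at most $1/N$. For the first, relabel the coordinates so that $|\boldsymbol\zeta_1|\ge\dots\ge|\boldsymbol\zeta_r|$, and set $\boldsymbol\zeta_{r+1}=0$. The sums $W_j=\sum_{i\le j}\operatorname{sgn}(\boldsymbol\zeta_i)\boldsymbol\xi_i$, with $\operatorname{sgn}(0)=1$, form a simple random walk. By Hoeffding's maximal inequality, $\max_jW_j\le b$ except with probability $e^{-b^2/(2r)}\le1/m\le1/N$. In that event,

$$\langle\boldsymbol\zeta,\boldsymbol\xi\rangle=\sum_j(|\boldsymbol\zeta_j|-|\boldsymbol\zeta_{j+1}|)W_j\le\sum_j(|\boldsymbol\zeta_j|-|\boldsymbol\zeta_{j+1}|)\min\{j,b\}=\langle\boldsymbol\zeta,\mathbf z\rangle.\qquad\square$$

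**Lemma 2.** (PGD finds the hidden vertex) *PGD changes its support exactly twice, both times within $m$ steps, and converges to $\mathbf x^*=E(0,\boldsymbol\xi)$. Moreover, $\Delta_m\ge\lambda rP$. For a suitable $\theta$, all instances are $(2,8\ln m)$-regular.*

*Proof.* In pair $i$ of $E(a,\mathbf z)$, call the half equal to $(1-\boldsymbol\xi_i\mathbf z_i)\mathbf d$ the low half. We show by induction that each iterate has the following form: it is $E(a,w\boldsymbol\xi)$, for some $a\in(0,1]$ and $w\in[0,1]$, with the low entries satisfying $(1-w)\mathbf d_j\le\theta$ set to zero.

*One step.* Let $\psi\in\{0,\|\mathbf d\|^{-2},1\}$ be the share of $\|\mathbf d\|^2$ carried by the zeroed positions of a low half. First solve (4) without the constraint on $\mathbf z$, and with $\frac12\|\cdot\|^2$ in place of $H$. The optimality conditions give the solution $(a',\omega\boldsymbol\xi)$, where

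$$\omega=w+\frac{(1-w)\psi}2+\vartheta\nu,\qquad a-a'=\mu\big((1-\vartheta)a'+\vartheta c\big). \tag{7}$$

Here $\vartheta\in[0,1]$ is the multiplier of the affine piece of $f$.

If $\omega>1$, that piece is inactive, so $\vartheta=0$ and (7) gives $\omega\le1$. Thus $w\le\omega\le1$, and $\omega\boldsymbol\xi\in\mathcal K$. If $\vartheta>0$, then $a'$ lies in the window of $c$. If $\vartheta=0$, then $a'=a/(1+\mu)$. In both cases,

$$a'>0,\qquad\mu a/2\le a-a'\le\mu. \tag{8}$$

All entries of the residual $\mathbf x-E(a',\omega\boldsymbol\xi)$ have magnitude at most $\theta\le G$:

- The first entry has magnitude at most $\mu$.
- A zeroed position has magnitude $(1-\omega)\mathbf d_j\le(1-\psi/2)\theta$.
- Any other position has magnitude $(\omega-w)\mathbf d_j$. This is at most $(1-w)M\le\theta$ if $\psi=1$, and at most $(\frac12\|\mathbf d\|^{-2}+\nu)M\le\theta$ otherwise.

So $(a',\omega\boldsymbol\xi)$ also satisfies the optimality conditions of (4), and the residual is $\nabla g(\mathbf x)$. The next iterate has the claimed form, with

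$$a^+=a-\eta(a-a'),\qquad w^+=w+\eta(\omega-w). \tag{9}$$

*Support changes.* By (8), $a$ tends to zero and moves by at most $\mu$ per step. It falls below $1/2$ within $\lceil2/(\eta\mu)\rceil\le m/4+1$ steps. At some earlier step we have $a\in[c,c+\mu]$, and then $|a'-c|\le\mu$.

Suppose nothing has been zeroed by that step. Then $w<\eta\nu$ and $\omega\le2\nu\le1/2$. Since $4\mu^3(1-\omega)>\mu^3/2$, we get $\vartheta=1$. Hence $1-w^+\le1-\eta\nu\le\theta$, and the first entry of each low half is zeroed.

Thus the first support change occurs by time $m/2$. It spares the other entries, since $w^+\le2\nu$ when it occurs. From then on, (7) and (9) give

$$1-w^+\le\Big(1-\frac\eta{2\|\mathbf d\|^2}\Big)(1-w).$$

The remaining low entries vanish together within $\mathcal O(1)$ further steps, and $w\to1$. At time $m$,

$$g(\mathbf x^{(m)})\le f(a,\boldsymbol\xi)+H(\mathbf x^{(m)}-E(a,\boldsymbol\xi))\le\frac\mu2+\frac r2\|\mathbf d\|^2(1-w)^2\le\lambda.$$

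Since $r(P+1)$ entries were removed, $\Delta_m\ge\lambda rP$.

*Regularity.* We may take $R=(1+2r\|\mathbf d\|^2)^{1/2}=\mathcal O(\sqrt{\log m})$. Entries of $\mathbf v^{(k)}$ outside the low halves are at least $1\ge\theta+\eta\nu/2$. Entries at positions already zeroed have magnitude at most $(1-\frac12\|\mathbf d\|^{-2})\theta$. The rest equal $(1-w^+)\mathbf d_j$.

Up to the second support change, the sequence of values of $w$ is determined by $c$ and the time of the first change. It does not otherwise depend on $\theta$ or $\boldsymbol\xi$. So these remaining entries lie in a fixed set of at most $2m^3$ numbers. Choose $\theta$ in its interval at distance at least $\gamma=\eta\nu/(16m^3)$ from that set. Since $\nu=\Omega(m^{-3}/\log m)$, we have $R/\gamma\le m^8$ for large $m$. □

**Completion of the proof.** Since $G^2\ge2\lambda$, considering $\mathbf x_j=0$ and $\mathbf x_j\ne0$ separately gives

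$$\frac{\mu a^2}2+H(\mathbf x-E(a,\mathbf z))+\lambda\|\mathbf x\|_0\ \ge\ \frac{\mu a^2}2+\sum_j\min\Big\{\lambda,\frac{E(a,\mathbf z)_j^2}2\Big\}. \tag{10}$$

The first coordinate and the term $\mu a^2/2$ together contribute at least $\lambda$. Indeed, either $|Z+a|\ge G$ or $|a|\ge(\eta\mu)^{-1/2}$.

Each pair has $P$ entries of size at least $M\ge G$, which contribute $P\lambda$. If $\eta\ge1/2$, then $(1-\mathbf z_i)^2+(1+\mathbf z_i)^2\ge2\ge2\lambda$, so the two leading entries of the pair contribute another $\lambda$. In that case $\inf F\ge\lambda(1+r(P+1))=\lambda(n+1)/2$. As $g(\mathbf x^*)=0$, this number is $F(\mathbf x^*)$. This proves (i).

If $\mathbf z\in\mathcal K_0$, at most $2b$ pairs have $|\mathbf z_i|>1/2$. Every other pair has $2P$ entries of size at least $M/2\ge G$. So (10) yields

$$g_0(\mathbf x)+\lambda\|\mathbf x\|_0\ge\lambda(n-2r-2bP)=\lambda(n-4r)\qquad\text{for all }\mathbf x. \tag{11}$$

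Fix the random choices of the algorithm and run it on $g_0$, with a fixed rule for ties. This produces at most $q$ answer points and an output $\hat{\mathbf x}$, all independent of $(c,\boldsymbol\xi)$. By Lemma 1, $g$ and $g_0$ agree in value and gradient at all these points, except with probability $2(q+1)/N\le300(q+1)/(\eta m)$.

Suppose they agree. Each answer $\mathbf x$ satisfies $-\nabla g(\mathbf x)=-\nabla g_0(\mathbf x)\in\partial\phi(\mathbf x)$, so it is also valid for $g$. Let the oracle for $g$ give the answer for $g_0$ whenever that answer is valid. The algorithm then outputs the same $\hat{\mathbf x}$ on $g$. Since $F(\mathbf x^{(0)})\le\lambda n+\mu/2$, (11) gives

$$F(\mathbf x^{(0)})-F(\hat{\mathbf x})\le5r\lambda<\rho\lambda rP\le\rho\Delta_m.$$

Averaging over the random choices proves (ii). □

### 7.2 Proof of Theorem 2

At $\mathbf x=E(a,\mathbf 0)$ with $|a|\le1$, the minimizer defining $g_0$ is $(a/(1+\mu),\mathbf 0)$, and $\boldsymbol\zeta=\mathbf 0$. Only the first entry of the gradient can be nonzero, and $g_0(\mathbf x)=\mu'a^2/2$ with $\mu'=\mu/(1+\mu)$. All entries of such points exceed $\theta$.

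On these points the two methods reduce to FISTA and monotone FISTA for the scalar function $\mu'a^2/2$. We write their iterates in the variable $a$. Let $t_0=0$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. Starting from $x^{(0)}=x^{(1)}=z^{(1)}=1$, the updates are

$$e^{(k)}=t_{k-1}z^{(k)}-(t_{k-1}-1)x^{(k-1)},\quad u^{(k)}=\Big(1-\frac1{t_k}\Big)x^{(k)}+\frac{e^{(k)}}{t_k},\quad z^{(k+1)}=(1-\eta\mu')u^{(k)}.$$

The next iterate $x^{(k+1)}$ is $z^{(k+1)}$ or, in the monotone method, the better of $z^{(k+1)}$ and $x^{(k)}$. For both methods, the energy inequality of Beck and Teboulle (2009a,b) reads

$$\eta\mu't_{k-1}^2(x^{(k)})^2+(e^{(k)})^2\le1.$$

By induction, $x^{(k)},u^{(k)},z^{(k)}$ stay in $[-1,1]$, so the reduction holds for all $k$. Since $t_k\ge(k+1)/2$ for $k\ge1$, all three are $\mathcal O(\sqrt m/k)$.

Thus only $\mathcal O(\sqrt m)$ of the points ever evaluated have $a\ge1/2$. For all but $\mathcal O(\sqrt m)$ centers $c$, and all $\boldsymbol\xi$, condition (6) holds at every evaluated point. The runs on $g$ and $g_0$ then coincide forever and converge to $E(0,\mathbf 0)$, which has value $\lambda n$. Their decrease is at most $\mu/2=\mathcal O(\Delta_m/m)$. □

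### 7.3 Proof of Theorem 3

We show by induction that $\tilde{\mathbf x}^{(k)}$ and $\mathbf x^{(k)}$ have the same support and are at distance at most $\rho\gamma k/m$.

Consider a pass of the algorithm that starts at time $k$. The map $\Phi(\mathbf x)=\mathbf x-s\mathbf P_{\mathbf S}\nabla g(\mathbf x)$ is affine on the vectors supported in $\mathbf S$. Its linear part satisfies $0\preceq\mathbf A\preceq\mathbf I$, and

$$\Phi^i(\tilde{\mathbf x}^{(k)})=\tilde{\mathbf x}^{(k)}+\sum_{j<i}\mathbf A^j\mathbf b.$$

Up to and including the next support change, $\mathbf x^{(k+i)}=\mathrm{HT}_\theta(\Phi^i(\mathbf x^{(k)}))$. By (3), the vector thresholded by the algorithm differs from $\Phi^i(\mathbf x^{(k)})$ by at most

$$\|\tilde{\mathbf x}^{(k)}-\mathbf x^{(k)}\|+(i-1)\varepsilon\|\mathbf b\|. \tag{12}$$

If $i\ge2$, the first step removed nothing. Then $\|\mathbf b\|\le\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|+\gamma\le3R$. So (12) is at most $\rho\gamma(k+i)/m<\gamma$. Both thresholding steps keep the same coordinates, which completes the induction.

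A PGD step minimizes the usual quadratic upper model of $F$. Comparing the last step with $\mathbf x^{(m)}$ and using the convexity of $g$ gives

$$F(\hat{\mathbf x})\le F(\mathbf x^{(m)})+\frac1{2s}\|\tilde{\mathbf x}^{(m)}-\mathbf x^{(m)}\|^2.$$

The last term is at most $\rho^2\Delta_m$, by two cases.

- If PGD removes a coordinate, that coordinate lowers the model by at least $\lambda-(\theta-\gamma)^2/(2s)\ge\gamma^2/(2s)$. So $\Delta_m\ge\gamma^2/(2s)$, while the distance is at most $\rho\gamma$.
- Otherwise there is one pass, and $\Delta_m\ge\|\mathbf b\|^2/(2s)$. By (12), the distance is at most $m\varepsilon\|\mathbf b\|\le\rho\|\mathbf b\|$.

A pass of length $\ell$ costs at most $\min\{\ell,\,2+\sqrt{2\ell\ln(2/\varepsilon)}\}$ queries. There are at most $T+1$ passes, with total length $m$. The Cauchy–Schwarz inequality gives the stated bound. □

### 7.4 Proof of Theorem 4

We need directions that are orthogonal to earlier queries and whose negative entries cross the threshold together. We combine the pigeonhole argument for partial colorings (Beck, 1981) with the following theorem of Frankl and Wilson (1981). If $p$ is prime, a family of $2p$-subsets of a $4p$-set, no two of which share exactly $p$ elements, has at most $2\binom{4p-1}{p-1}$ members.

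Fix a prime $p\in[m^4,2m^4]$. Call $\boldsymbol\xi\in\{0,\pm1\}^{4p}$ *balanced* if it has exactly $p$ entries $+1$ and $p$ entries $-1$.

**Lemma 3.** *Let $m$ be large and let $V\subseteq\mathbb R^{4p}$ be a subspace of dimension at most $m$. There are a balanced $\boldsymbol\xi$ and a vector $\boldsymbol\sigma\perp V$ with $\|\boldsymbol\sigma\|^2=2p$ and $\|\boldsymbol\sigma-\boldsymbol\xi\|\le2e^{-m^2}$.*

*Proof.* Project the indicators of all $2p$-subsets onto $V$. The projections can be covered by $(1+8\sqrt p\,e^{m^2})^m<(3/2)^p$ balls of diameter $e^{-m^2}$. Also

$$\binom{4p}{2p}\Big/\binom{4p}p=\prod_{i=1}^p\frac{2p+i}{p+i}\ge(3/2)^p.$$

So one ball contains the projections of more than $\binom{4p}p\ge2\binom{4p-1}{p-1}$ sets. Two of these share exactly $p$ elements. Let $\boldsymbol\xi$ be the difference of their indicators. Subtract its projection onto $V$ and rescale to obtain $\boldsymbol\sigma$. □

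**Construction.** Take $\theta=1$. For a small constant $c_1=c_1(\eta,\rho)$, set

$$J=\min\{T-1,\lfloor c_1m\rfloor\},\quad\ell=\Big\lfloor\frac m{2J}\Big\rfloor,\quad K=\Big\lfloor\frac\eta{32}\min\{\ell,\sqrt{\ell\Lambda}\}\Big\rfloor,\quad Q=JK,$$

$$\kappa=\frac{32K}{\eta\ell},\quad\delta=\frac{\kappa e^{-\kappa K}}8,\quad\gamma=\frac\delta{8m^2},\quad P=\Big\lceil\frac{10J}\rho\Big\rceil,\quad M=\frac4\eta,\quad B=4M.$$

Choose $c_1$ so that, for large $m$, we have $K\ge1$ and $\lceil8PB^2/\eta\rceil\le m/2$. Then $Q=\Omega(\min\{m,\sqrt{Tm\Lambda}\})$, and it suffices to defeat $Q$ queries. We also have $1/m\le\kappa\le1$ and $\kappa K\le\min\{m,\Lambda/32\}$. With $R=m^3$, it follows that

$$\ln(R/\gamma)\le\ln(64m^6)+\Lambda/32\le\Lambda.$$

Split the coordinates into blocks $1,\dots,Q$ of size $4p$ and a last block $Q+1$ of size $4pP$. Then $n\le8m^5$. Blocks $K,2K,\dots,JK$ are called *relays*. On block $i$, the point $\mathbf x^{(0)}$ has constant value $h_i$, chosen as follows:

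- $h_i\in[1+\delta,1+2\delta]$ for a relay;
- $h_{Q+1}\in[M,M+1]$;
- $h_i=Z$ for the other blocks, where $Z\ge4$ is large.

Let $\boldsymbol\sigma_i$ be a vector on block $i$, with $\|\boldsymbol\sigma_i\|^2=2p$ for $i\le Q$ and $\|\boldsymbol\sigma_{Q+1}\|^2=2pP$. Write $\mathbf u_i$ for block $i$ of $\mathbf u=\mathbf x-\mathbf x^{(0)}$. Put

$$\alpha_0=1,\qquad\alpha_i=\frac{\langle\boldsymbol\sigma_i,\mathbf u_i\rangle}{2p}\quad(1\le i\le Q),\qquad\alpha_{Q+1}=\frac{\langle\boldsymbol\sigma_{Q+1},\mathbf u_{Q+1}\rangle}{2pPB},$$

$$g(\mathbf x)=\frac18\sum_{i=1}^{Q+1}\operatorname{dist}(\mathbf u_i,\mathbb R\boldsymbol\sigma_i)^2+\frac p8\sum_{i=0}^Q(\alpha_i-\alpha_{i+1})^2. \tag{13}$$

This is a sum of squares of affine functions, with positive definite Hessian. The Hessian is at most $\frac12\mathbf I$, because the projection of $\mathbf u_i$ onto $\boldsymbol\sigma_i$ has squared norm at least $2p\alpha_i^2$. The block gradients are

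$$\begin{aligned}\nabla_ig&=\frac{\mathbf u_i}4-\frac{\alpha_{i-1}+\alpha_{i+1}}8\boldsymbol\sigma_i\qquad(i\le Q),\\ \nabla_{Q+1}g&=\frac{\mathbf u_{Q+1}-B\alpha_{Q+1}\boldsymbol\sigma_{Q+1}}4+\frac{\alpha_{Q+1}-\alpha_Q}{8PB}\boldsymbol\sigma_{Q+1}.\end{aligned} \tag{14}$$

Changing the $\boldsymbol\sigma_i$ only rotates $g$ as a function of $\mathbf u$. So we can fix $Z$, independently of these vectors and of the other heights, such that $\|\mathbf u\|\ge Z$ implies $g(\mathbf x)\ge p/8+\lambda n=F(\mathbf x^{(0)})$.

**Step 1: PGD for balanced directions.** In Steps 1–3, suppose that each $\boldsymbol\sigma_i$ with $i\le Q$ is balanced, and that $\boldsymbol\sigma_{Q+1}$ is a concatenation of $P$ balanced vectors.

We claim that each block always has the form $\mathbf u_i=w_i\boldsymbol\sigma_i$ with $w_i\ge0$, with one exception. The entries of $\mathbf x$ at the positions where $\boldsymbol\sigma_i$ is $-1$ may all have been set to zero. We then say that the block has *fired*. We also claim that all $\alpha_i$ lie in $[0,2]$, that $w_i\le2$ for $i\le Q$, and that $\|\nabla g\|_\infty\le1/2$. We check these claims together by induction.

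For $i\le Q$, (14) gives

$$w_i^+=\Big(1-\frac\eta4\Big)w_i+\frac\eta8(\alpha_{i-1}+\alpha_{i+1})\in[0,2]. \tag{15}$$

The block fires as soon as $w_i^+\ge h_i-1$, which is possible only for a relay. Before firing, $\alpha_i=w_i$. Afterwards, $\alpha_i=(w_i+h_i)/2\in[1/2,2]$. The gradient bound follows from (14), and it keeps zero entries at zero.

For the last block, write $w,h,\alpha$ without the index. Before firing, $w=B\alpha$ and

$$\alpha^+=\alpha+\frac\eta{8PB^2}(\alpha_Q-\alpha). \tag{16}$$

So $\alpha$ stays in $[0,2]$, and $w$ moves by at most $1/8$ per step. At firing, $|w-h|\le1$. Afterwards $B\alpha=(w+h)/2$, and the gradient at the positions with sign $\pm1$ is

$$\frac{w-h}8\pm\frac{\alpha-\alpha_Q}{8PB}.$$

The second term has magnitude at most $1/8$. Hence $|w-h|\le1$ persists, and the claims follow.

In particular, the support changes at most $J+1\le T$ times, and $\|\mathbf u\|\le(M+2)\sqrt n\le R/2$.

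**Step 2: the last block fires by time $m$.** Let $i\in\{0,K,\dots,(J-1)K\}$, and suppose that $\alpha_i\ge1/2$ from some time on. Count steps from that time. We show that relay $i+K$ has fired within $\ell$ steps.

Let $\beta=1+\frac\eta4(\cosh\kappa-1)\ge e^{\eta\kappa^2/16}$, and define

$$e_j^{(k)}=\tfrac12\big(\beta^{k-\ell}e^{-\kappa j}-e^{-\kappa(K+1)}\big),\qquad0\le j\le K+1,\quad0\le k\le\ell.$$

These numbers satisfy

$$e_j^{(k+1)}=\Big(1-\frac\eta4\Big)e_j^{(k)}+\frac\eta8\big(e_{j-1}^{(k)}+e_{j+1}^{(k)}\big).$$

We have $e_0^{(k)}\le1/2$ and $e_{K+1}^{(k)}\le0$. Since $\beta^{-\ell}\le e^{-2\kappa K}$, we also have $e_j^{(0)}\le0$.

If the relay had not fired by step $\ell$, then $\alpha_{i+j}=w_{i+j}$ for $1\le j\le K$ throughout. Induction with (15) would give $w_{i+j}^{(k)}\ge e_j^{(k)}$. Then

$$w_{i+K}^{(\ell)}\ge\tfrac12e^{-\kappa K}(1-e^{-\kappa})\ge2\delta\ge h_{i+K}-1,$$

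which forces it to fire, a contradiction.

Starting from $\alpha_0=1$, relay $Q$ therefore fires by time $J\ell\le m/2$. If the last block did not fire in the next $\lceil8PB^2/\eta\rceil$ steps, (16) would give $\alpha_{Q+1}>1/4$. Then $w_{Q+1}>M\ge h_{Q+1}-1$, again a contradiction.

**Step 3: choice of the heights.** By Step 1, an entry of $\mathbf v^{(k)}$ has magnitude within $2\gamma$ of $1$ only if $|h_i-1-w_i^{(k+1)}|<2\gamma$ for a relay or last block that has not yet fired.

Choose these $J+1$ heights independently and uniformly in their intervals. Up to and including its firing time, $w_i$ agrees with the recursion in which block $i$ never fires. That recursion does not involve $h_i$. So the probability of any violation in $m$ steps is at most $(J+1)m\cdot4\gamma/\delta\le1/2$.

Fix heights with no violation. The scalar recursions do not depend on which balanced vectors are used, so these heights work for all of them.

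**Step 4: the resisting oracle.** Pad the algorithm to exactly $Q$ queries, and regard its output $\hat{\mathbf x}$ as query $Q+1$. When query $i$ is announced, use Lemma 3 to choose $\boldsymbol\sigma_i$ orthogonal to the blocks $\mathbf u_i$ of the first $i$ queries. For the last block, apply the lemma to each of its $P$ parts.

At query $i\le Q$ we will have $\alpha_j=0$ for all $j\ge i$. By (13) and (14), the answer depends only on $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_i$. All answers are therefore consistent with the final function $g$.

Compare PGD on $g$ with PGD for the nearby balanced directions. By (14), the two gradients differ by at most $m^{\mathcal O(1)}e^{-m^2}$ when $\|\mathbf u\|\le R$. Gradient steps are nonexpansive, and $\gamma\ge e^{-m}/(64m^3)$. By induction, the vectors $\mathbf v^{(k)}$ of the two runs differ by less than $\gamma$ for all $k<m$, and the runs make the same thresholding decisions. Their gradients differ by $o(1)$.

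Hence $g$ is $(T,\Lambda)$-regular, and its last block fires by time $m$. That step moves $pP$ entries by more than $1$ each. Since $g$ is $\frac12$-smooth,

$$\Delta_m\ge\Big(\frac1{2\eta}-\frac14\Big)pP\ge\frac{\lambda pP}2.$$

It remains to bound the decrease at $\hat{\mathbf x}$. If $\hat{\mathbf x}$ has a zero in a block of height $Z$, then $F(\hat{\mathbf x})\ge F(\mathbf x^{(0)})$. Otherwise, $\alpha_{Q+1}=0$ gives $g(\hat{\mathbf x})\ge\|\mathbf u_{Q+1}\|^2/8$. Each zero in the last block thus costs at least $M^2/8\ge\lambda$, and only the $4pJ$ relay entries can be removed at a profit. Therefore

$$F(\mathbf x^{(0)})-F(\hat{\mathbf x})\le\frac p8+4pJ\lambda<5pJ\lambda\le\rho\Delta_m.\qquad\square$$

## 8 CONCLUSION

Support shrinkage lets an accelerated method converge quickly on the support that it selects. Under conditions (a) and (b) alone, no method can guarantee a fixed share of the progress of PGD with asymptotically fewer queries. For regular least squares instances a speedup is possible, and Algorithm 1 achieves the best deterministic one up to a constant factor when $T\ge2$ and $\Lambda\ge8\ln m$.

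## References

A. Basu, H. Jiang, P. Kerger, and M. Molinaro. Information complexity of mixed-integer convex optimization. arXiv:2308.11153, 2023.

A. Beck and M. Teboulle. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. *IEEE Transactions on Image Processing*, 18(11), 2009a.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1), 2009b.

J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, 1, 1981.

A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Mathematical Programming*, 185, 2021.

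P. Frankl and R. M. Wilson. Intersection theorems with geometric consequences. *Combinatorica*, 1, 1981.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

H. Li and Z. Lin. Accelerated proximal gradient methods for nonconvex programming. In *Advances in Neural Information Processing Systems*, 2015.

Z. Lu. Iterative hard thresholding methods for $l_0$ regularized convex cone programming. *Mathematical Programming*, 147, 2014.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

S. Sachdeva and N. K. Vishnoi. Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, 9(2), 2014.

P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

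Y. Yang and J. Yu. Fast proximal gradient descent for a class of non-convex and non-smooth sparse learning problems. In *Uncertainty in Artificial Intelligence*, 2019.

X. Zhang and X. Zhang. An accelerated proximal iterative hard thresholding method for $\ell_0$ minimization. arXiv:1709.01668, 2017.
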